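# Consistency criteria and limit points of trimmed means for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fraiman and Muniz (2001) estimate the centre of a random curve $X$ by averaging the observed curves whose empirical integrated depth is at least $\beta$. Let $I$ be the population depth and suppose that $P(I(X)>\beta)>0$. We prove that this trimmed mean is strongly consistent whenever $P(I(X)=\beta)=0$ and $E\min\{\|X\|,(\beta-I(X))_+^{-2}\}<\infty$. For nonnegative curves and monotone norms, the moment condition is necessary under a nondegeneracy assumption. Assuming the moment condition and continuous marginals, we then treat the case $P(I(X)=\beta)>0$. For the integrated simplicial depth we find the almost sure set of limit points exactly, and show that consistency always fails. For the depth $1-|1/2-F|$ we give a necessary and sufficient condition for consistency in probability. It shows that the theorem of Fraiman and Muniz needs an additional hypothesis. Trimming of a fixed proportion of the sample is also studied.

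**Key Words:** Data depth, functional data, lift zonoid, strong law of large numbers, trimmed means.

**AMS subject classification:** 62G05, 62G20, 60F15.

## 1 Introduction

On the real line, the usual trimmed mean converges almost surely for every distribution, and no moments are needed. Irregularities at the trimming points affect only its limit law (Stigler 1973). In several dimensions the observations are ordered by a depth, and the asymptotic theory requires conditions on the depth contours; see Zuo (2006), Massé (2009) and Cholaquidis, Fraiman, Moreno and Perera (2025).

For curves, Fraiman and Muniz (2001) integrate a univariate depth over time and average the curves whose empirical depth is at least $\beta$. They state two theorems, for uniformly Lipschitz paths (their H1) whose marginals do not concentrate (their H2). The first gives uniform consistency of the depth. The second deduces strong consistency of the trimmed mean.

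The first theorem is now well understood. Cuevas and Fraiman (2009) studied more general integrated depths, Nagy, Gijbels, Omelka and Hubert (2016) proved uniform consistency without H1 and H2, and Nagy and Ferraty (2019) allowed discontinuous and noisy curves.

Less is known about the second. Its proof ends with a dominated convergence argument which uses
$$E\|X\|<\infty\qquad\text{and}\qquad P(I(X)=\beta)=0, \tag{1.1}$$
although the statement does not list these conditions. Combined with Nagy et al. (2016), that argument gives consistency under (1.1) alone, and this is the best result we know. Both conditions appear in Theorem 7 of Cholaquidis et al. (2025), for a smoothed estimate in $\mathbb R^d$. Wang (2024) considers partially observed curves under H1 and H2.

Neither condition is harmless for functional data. A curve can be deep and have a huge norm, because the depth ignores the size of a short excursion. Also, the law of the depth can have atoms even when all marginals are continuous. For instance, the uniform random shifts of a periodic template all have the same depth.

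We study both difficulties, for the two univariate depths used by Fraiman and Muniz.

* We replace the first condition in (1.1) by $E\min\{\|X\|,(\beta-I(X))_+^{-2}\}<\infty$. For nonnegative curves and monotone norms, this is necessary under a nondegeneracy assumption.
* Under this moment condition and continuity of the marginals, we find the almost sure limit points of the estimate based on the simplicial depth. They are all the means obtainable by discarding an arbitrary part of the curves of depth exactly $\beta$. The second condition in (1.1) is therefore necessary and sufficient.
* Under the same assumptions, we characterize consistency in probability for the depth $1-|1/2-F|$. The estimate can fail to be consistent under H1 and H2.

The main tool is an identity for the influence function of the depth, formula (A.5). It shows that the sampling fluctuations of the depth cannot be too degenerate on a level set.

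Section 2 contains the definitions, Section 3 the results, and Section 4 three examples. Proofs are collected in the Appendix.

## 2 Integrated depths and trimmed means

Let $\mathcal X$ be a separable Banach space continuously embedded in $L^1[0,1]$, such as $C[0,1]$ or $L^q[0,1]$ with $1\le q<\infty$. We choose versions for which $(x,t)\mapsto x(t)$ is Borel, for example through limits of dyadic averages. Let $X,X_1,X_2,\dots$ be independent elements of $\mathcal X$ with law $P$. Write $F_t$ for the distribution function of $X(t)$, $F_{n,t}$ for its empirical version, and $u_x(t)=F_t(x(t))$.

Let $D$ be one of the functions
$$D_1(u)=1-|u-1/2|,\qquad D_2(u)=u(1-u).$$
The second corresponds to the simplicial depth. The population and empirical depths are
$$I(x)=\int_0^1D(u_x(t))\,dt,\qquad I_n(x)=\int_0^1D(F_{n,t}(x(t)))\,dt .$$
The trimmed mean at level $\beta$ and its target are
$$\hat\mu_n=\frac{\sum_{i\le n}\mathbf 1\{I_n(X_i)\ge\beta\}X_i}{\sum_{i\le n}\mathbf 1\{I_n(X_i)\ge\beta\}},\qquad \mu=E[X\mid I(X)\ge\beta],$$
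with $\hat\mu_n=0$ if no curve is retained. For $0<\alpha<1$, let $\hat\mu_{n,\alpha}$ be the average of the $n-[n\alpha]$ deepest curves. Curves tied at the cut-off share the remaining weight equally.

We call $A=\{x:I(x)=\beta\}$ the *plateau*. The *sign pattern* of $x$ is the function $t\mapsto\operatorname{sign}(u_x(t)-1/2)$, taken up to Lebesgue null sets.

The two depths can be treated together. Let $\lambda$ be Lebesgue measure on $[0,1]$. Put $\pi=\lambda\otimes\delta_{1/2}$ for $D_1$ and $\pi=\lambda\otimes\lambda$ for $D_2$. Then
$$I(x)=\text{const}-\int|u_x(t)-r|\,\pi(dt,dr). \tag{2.1}$$
Define $S_x(t,r)=\operatorname{sign}(u_x(t)-r)$ and
$$k(x,z)=\int S_x(t,r)\big(\mathbf 1\{z(t)\le x(t)\}-u_x(t)\big)\,\pi(dt,dr).$$
Up to sign, $k_x=k(x,\cdot)\in L^2(P)$ is the influence function of $I(x)$. It has mean zero and takes its values in an interval of length one. We write $\sigma(x)$ for its norm in $L^2(P)$.

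**Remark 2.1.** Suppose that the marginals are continuous. At the sample curves, the version $F_{n,t}(y)(1-F_{n,t}(y^-))$ of the simplicial depth changes $I_n$ by $O(1/n)$. The same is true of one half of the modified band depth of order two (López-Pintado and Romo 2009). Such changes alter only constants in the proofs, so our results for $D_2$ cover both versions.

## 3 Consistency results

We use the following hypotheses, with the convention $0^{-2}=\infty$.

**(M)** $P(I(X)>\beta)>0$ and $E\min\{\|X\|,(\beta-I(X))_+^{-2}\}<\infty$.

**(F)** $F_t$ is continuous for almost every $t$.

The moment condition in (M) ensures that $\mu$ exists. It holds if $E\|X\|\mathbf 1\{I(X)>\gamma\}<\infty$ for some $\gamma<\beta$, and Example 4.2 shows that it is strictly weaker. Hypotheses H1 and H2 imply (F), as one sees by using an independent copy of $X$ as the test function in H2.

Let
$$C=\left\{\frac{E[w(X)X]}{E[w(X)]}:\ w\text{ measurable},\ \mathbf 1\{I>\beta\}\le w\le\mathbf 1\{I\ge\beta\}\right\}.$$

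**Theorem 3.1.** *Under (M), for either depth, $C$ is compact and convex and $\operatorname{dist}(\hat\mu_n,C)\to0$ a.s. In particular, if $P(A)=0$ then $\hat\mu_n\to\mu$ a.s.*

For the simplicial depth, no part of $C$ can be removed from this statement.

**Theorem 3.2.** *Let $D=D_2$ and assume (M) and (F). With probability one, the set of limit points of $(\hat\mu_n)$ is exactly $C$. Moreover, the following are equivalent:*

1. *$\hat\mu_n\to\mu$ a.s.;*
2. *$\hat\mu_n$ converges in probability to some constant;*
3. *$P(A)=0$.*

For $D_1$, a plateau of positive probability is compatible with consistency, but only in a very special situation.

**Theorem 3.3.** *Let $D=D_1$ and assume (M) and (F). Then $\hat\mu_n\to\mu$ in probability if and only if*
$$E\big[(X-\mu)\mathbf 1_A(X)\,\big|\,k_X\big]=0\quad a.s. \tag{3.1}$$
*If (3.1) holds, then $P$-almost all curves in $A$ have the same sign pattern. In particular, if $P$ is centrally symmetric, then $\hat\mu_n\to\mu$ a.s. if and only if $P(A)=0$.*

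We turn to the necessity of the moment condition. Put $\eta_x(\epsilon)=\pi\{|u_x(t)-r|\le\epsilon\}$. A measurable set $K\subset\mathcal X$ is *regular* if
$$\inf_{x\in K}\sigma(x)>0\qquad\text{and}\qquad\lim_{\epsilon\to0}\sup_{x\in K}\eta_x(\epsilon)=0 .$$
The second requirement is automatic for $D_2$. The norm is *monotone* if $0\le x\le y$ implies $\|x\|\le\|y\|$.

**Theorem 3.4.** *For either depth, suppose that $E[\min\{\|X\|,(\beta-I(X))_+^{-2}\}\mathbf 1_K(X)]=\infty$ for some regular set $K$. Then*
$$\limsup_{n\to\infty}\frac1n\max\{\|X_i\|:i\le n,\ I_n(X_i)\ge\beta\}=\infty\quad a.s.$$
*If also $X\ge0$ and the norm is monotone, then $\limsup_n\|\hat\mu_n\|=\infty$ a.s.*

**Corollary 3.1.** *Let $D=D_2$. Assume (F), $P(I(X)>\beta)>0$, $X\ge0$ and a monotone norm. Suppose that for some $R>0$ the set $\{x:\|x\|>R,\ I(x)>\beta-1/R\}$ is regular up to a $P$-null set. Then $\hat\mu_n$ converges a.s. if and only if*
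$$P(I(X)=\beta)=0\qquad\text{and}\qquad E\min\{\|X\|,(\beta-I(X))_+^{-2}\}<\infty .$$

Finally, consider trimming a proportion $\alpha$. Here $\beta$ denotes any number with $P(I(X)>\beta)\le1-\alpha\le P(I(X)\ge\beta)$. We say that $\alpha$ *splits the plateau* if both inequalities are strict. Define $C_\alpha$ like $C$, with the extra constraint $E[w(X)]=1-\alpha$.

**Theorem 3.5.** *Suppose that $E\|X\|\mathbf 1\{I(X)\ge\gamma\}<\infty$ for some $\gamma$ with $P(I(X)>\gamma)>1-\alpha$.*

(a) *For either depth, $\operatorname{dist}(\hat\mu_{n,\alpha},C_\alpha)\to0$ a.s. If $\alpha$ does not split the plateau, then $C_\alpha$ is a single point.*

(b) *Let $D=D_2$ and assume (F). Then the set of limit points of $(\hat\mu_{n,\alpha})$ is a.s. equal to $C_\alpha$. If $\alpha$ splits the plateau, $\hat\mu_{n,\alpha}$ does not converge in probability to any constant.*

(c) *Let $D=D_1$ and assume (F). Suppose that $\alpha$ splits the plateau and that no single sign pattern has positive probability on $A$. Then $\hat\mu_{n,\alpha}$ does not converge in probability to any constant.*

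**Remark 3.1.** For $D_1$ we do not decide almost sure convergence when (3.1) holds with $P(A)>0$. Nor do we treat split plateaus outside the case in Theorem 3.5(c). We also do not claim that (M) is necessary without the assumptions of Theorem 3.4.

## 4 Examples

In all three examples $D=D_1$. Write $\{t\}$ for the fractional part of $t$, let $T(t)=|4\{t\}-2|-1$ be the triangular wave, and let $\Theta$ be uniform on $(0,1)$.

**Example 4.1 (inconsistency under H1 and H2).** In $C[0,1]$, let $X(t)=R\,T(t+\Theta)$, where $R$ is independent of $\Theta$ and equals 1 or 2 with equal probability. The paths are 8-Lipschitz and the marginal densities are at most $3/8$, so H1 and H2 hold.

The depth is $13/16$ when $R=1$ and $11/16$ when $R=2$. Take $\beta=11/16$. The law is symmetric and $P(A)=1/2$, so by Theorem 3.3 $\hat\mu_n$ does not converge to $\mu=0$, even in probability. Thus Theorem 3.2 of Fraiman and Muniz (2001) does not hold as stated.

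If instead $R\equiv1$, the depth is constant and the sign pattern determines $\Theta$. By Theorem 3.5(c), $\hat\mu_{n,\alpha}$ is then inconsistent for every $\alpha\in(0,1)$.

**Example 4.2 (the exponent 2 is exact).** Fix $0<\kappa<1$. Let $g(y)=3/4+y+2y^\kappa$, and choose $y_0>0$ with $g(y_0)<1$. Let $Y$ be uniform on $(0,1)$ and put $U=g(Y)$ on $\{Y<y_0\}$. On $\{Y\ge y_0\}$, draw $U$ independently of $Y$, with the density that makes $U$ uniform overall. This is possible because $g'\ge1$. In $C[0,1]$, define
$$X(t)=(1-2t)_+U+(2t-1)_+/Y .$$
Then $\|X\|=1/Y$ and $I(X)=1-(|U-1/2|+|Y-1/2|)/2$. On $\{Y<y_0\}$ the depth equals $5/8-Y^\kappa$.

Take $\beta=5/8$. Then $P(A)=0$, $P(I(X)>\beta)>0$, and the curves of depth at least $\beta$ are uniformly bounded. Condition (M) holds exactly when $\kappa<1/2$.

The curves with $Y<y_1$ form a regular set when $y_1$ is small. Indeed, for these curves $\eta_x(\epsilon)=0$ for $\epsilon<1/4$, and $2\sigma(x)\ge\sqrt{U(1-U)}-\sqrt{Y(1-Y)}$.

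Hence $\hat\mu_n\to\mu$ a.s. for $\kappa<1/2$, although $E\|X\|\mathbf 1\{I(X)>\gamma\}=\infty$ for every $\gamma<\beta$. For $\kappa\ge1/2$, the sequence $\hat\mu_n$ is a.s. unbounded.

**Example 4.3 (a harmless plateau).** We work in $L^1[0,1]$. With probability $1/4$, let $X(t)=1+T(t+\Theta)/10$. Otherwise let $X(t)=Y+h\,\mathbf 1\{\{t+\Theta\}<1/10\}$, where $h\ge2$ and $Y$ is uniform on $(-1/10,1/10)$ and independent of $\Theta$.

Curves of the first type have depth $\beta=7/10$ and mean 1. They all have the same $k_x$, equal to $-3/10$ at almost every curve of the first type and to $1/10$ at those of the second.

The depth of a curve of the second type depends only on $Y$, and not on $h$. It has a continuous law and exceeds $\beta$ with positive probability. So we can choose $h\in[9,11]$ with $E[X\mid I(X)>\beta]\equiv1$. Then (3.1) holds with $P(A)=1/4$.

## Appendix

Put $\tilde x=(x,1)\in\mathcal X\times\mathbb R$, with $\|\tilde x\|=\|x\|+1$. A *weight* is a measurable function $w:A\to[0,1]$. When $E\|X\|\mathbf 1\{I(X)\ge\beta\}<\infty$, define
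$$\Gamma(w)=\int_Aw\,\tilde x\,dP,\qquad (v_0,m_0)=\int_{\{I>\beta\}}\tilde x\,dP,\qquad \Phi(v,m)=\frac{v_0+v}{m_0+m}.$$
The range $\Lambda$ of $\Gamma$ is the lift zonoid of $P|_A$ (Koshevoy and Mosler 1998), and $C=\Phi(\Lambda)$. Let
$$H=L^2(P|_A),\qquad G_n(x)=n^{-1/2}\sum_{j\le n}k(x,X_j).$$

We shall use the following consequence of the strong law. If $E\|X\|\mathbf 1_B(X)<\infty$, then a.s., for all arrays $e_{n,i}\in[0,1]$ and all integers $M$,
$$\frac1n\sum_{i\le n}e_{n,i}\|X_i\|\mathbf 1_B(X_i)\le\frac Mn\sum_{i\le n}e_{n,i}+E\|X\|\mathbf 1\{X\in B,\|X\|>M\}+o(1). \tag{A.1}$$

**Lemma A.1.** *We have $\sup_x|I_n(x)-I(x)|\to0$ a.s. Replacing one observation changes $I_n(x)$ by at most $1/n$. Moreover, for fixed $x$ and $\epsilon>0$,*
$$I_n(x)=I(x)-n^{-1/2}G_n(x)-R_n(x),\qquad R_n(x)\ge0,\qquad \sqrt n\,ER_n(x)\le\eta_x(\epsilon)+\frac1{2\epsilon\sqrt n}. \tag{A.2}$$

*Proof.* The function $D$ is 1-Lipschitz, which gives the second claim. It also bounds the supremum by $\int\sup_y|F_{n,t}(y)-F_t(y)|\,dt$. This tends to zero by the Glivenko–Cantelli theorem, Fubini's theorem and bounded convergence, as in Nagy et al. (2016).

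For (A.2), use (2.1) and the inequalities
$$0\le|y+\Delta|-|y|-\Delta\operatorname{sign}y\le2|\Delta|\mathbf 1\{|y|\le\epsilon\}+2\Delta^2/\epsilon,$$
with $y=u_x(t)-r$ and $\Delta=F_{n,t}(x(t))-u_x(t)$. Here $E\Delta^2\le1/(4n)$. ∎

The next lemma is a version of the law of large numbers for zonoids and trimmings; compare Koshevoy and Mosler (1998) and Cascos and López-Díaz (2008).

**Lemma A.2.** *The map $\Gamma$ is continuous from the weights, with the weak topology of $H$, to the norm topology. The set $\Lambda$ is compact and convex. Almost surely, for every array $w_{n,i}\in[0,1]$, the vectors*
$$T_n=\frac1n\sum_{i\le n}w_{n,i}\mathbf 1_A(X_i)\tilde X_i$$
*satisfy $\operatorname{dist}(T_n,\Lambda)\to0$.*

*Proof.* Choose a function $\varphi$, constant on the cells of a finite partition of $A$, with $\int_A\|\tilde x-\varphi\|\,dP<\epsilon$. Then $\Gamma$ is uniformly within $\epsilon$ of the weakly continuous map $w\mapsto\int_Aw\varphi\,dP$. This proves continuity. The weights form a weakly compact convex set, so $\Lambda$ is compact and convex.

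On each cell, let $w_n$ be the average of the $w_{n,i}$ over the observations in that cell (zero if there are none). The strong law for the cell frequencies and for $\|\tilde X-\varphi(X)\|\mathbf 1_A(X)$ gives $\limsup\|T_n-\Gamma(w_n)\|\le2\epsilon$. ∎

**Proof of Theorem 3.1.**

Put $w_{n,i}=\mathbf 1\{I_n(X_i)\ge\beta\}$, $d(x)=\beta-I(x)$ and $B=\{x:d(x)>0,\ \|x\|>d(x)^{-2}\}$. By (M), both $E\|X\|\mathbf 1_{B^c}(X)$ and $E\,d(X)^{-2}\mathbf 1_B(X)$ are finite.

We first show that only finitely many observations in $B$ are ever retained. Fix $i$ and condition on $X_i=x\in B$, so that $0<d=d(x)\le1/2$. For $n\ge i$ let
$$W_n=-\sum_{j\le n,\ j\ne i}k(x,X_j).$$
Since $R_n\ge0$ and $|k(x,x)|\le1$, the event $w_{n,i}=1$ implies $W_n\ge nd-1$.

By Hoeffding's (1963) lemma, $\exp\{4dW_n-2(n-1)d^2\}$, $n\ge i$, is a positive supermartingale with mean at most one. When $W_n\ge nd-1$, its value is at least $\exp(2id^2-2)$. The maximal inequality gives
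$$P(w_{n,i}=1\text{ for some }n\ge i\mid X_i=x)\le e^2e^{-2id^2}.$$
We sum over $i$ and integrate over $B$. The expected number of observations in $B$ that are ever retained is at most $\frac{e^2}2E\,d(X)^{-2}\mathbf 1_B(X)<\infty$. Their contribution to $n^{-1}\sum w_{n,i}\tilde X_i$ therefore tends to zero a.s.

Next let $e_{n,i}=|w_{n,i}-\mathbf 1\{I(X_i)>\beta\}|\,\mathbf 1\{X_i\notin A\}$. This vanishes unless $0<|d(X_i)|\le\sup|I_n-I|$, so
$$\frac1n\sum_{i\le n}e_{n,i}\to0\quad a.s. \tag{A.3}$$
Applying (A.1) on $B^c$, and the strong law, we obtain
$$\frac1n\sum_{i\le n}w_{n,i}\tilde X_i=(v_0,m_0)+T_n+o(1)\quad a.s. \tag{A.4}$$
Since $m_0>0$, the map $\Phi$ is continuous near $\Lambda$, and it preserves convexity. The theorem follows from Lemma A.2. ∎

In the next two lemmas we assume (F) and $P(A)>0$. Let $L$ be the closure in $H$ of the functions $x\mapsto\langle k_x,f\rangle$, $f\in L^2(P)$. Let $L_1=L+\mathbb R\mathbf 1$, which is also closed. For $\theta=(t,r)$, write $S(\theta)$ for the function $x\mapsto S_x(\theta)$ on $A$.

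**Lemma A.3.**

(a) *$S(\theta)\in L_1$ for $\pi$-almost every $\theta$.*

(b) *If $\rho\perp L$ and $\int_A\rho\,dP=1$, then $s(\theta)=\int_A\rho\,S(\theta)\,dP$ satisfies $\int s^2\,d\pi<1$. If $\mathbf 1\notin L$, such a $\rho$ exists and $L=\{g\in L_1:\int_A\rho g\,dP=0\}$.*

(c) *$\sigma(x)>0$ for $P$-almost every $x\in A$.*

*Proof.* By (F), for $P\otimes P$-almost every $(x,z)$ the numbers $u_x(t)$, $u_z(t)$ and $r$ are distinct $\pi$-a.e. Put $e=\operatorname{sign}(u_x-u_z)$. Then
$$\mathbf 1\{z(t)\le x(t)\}=\tfrac12(1+e),\qquad e\,(S_x-S_z)=|S_x-S_z|=1-S_xS_z.$$
For $D=D_p$ we also have
$$\int S_x\,(u_x-1/2)\,d\pi=p\int_0^1|u_x-1/2|^p\,dt=p\,(D_p(1/2)-I(x)).$$
This is a constant $a$ on $A$, and $a>0$ by (F). Hence, for almost every $(x,z)\in A^2$,
$$k(x,z)+k(z,x)=\frac12-2a-\frac12\int S_xS_z\,d\pi. \tag{A.5}$$

We now argue as in the proof of positivity of energy distances (Székely and Rizzo 2013). If $\rho\perp L$, then $\int_A\rho(x)k(x,z)\,P(dx)=0$ for almost every $z$. Integrating (A.5) against $\rho(x)\rho(z)$ gives
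$$\int\Big(\int_A\rho\,S(\theta)\,dP\Big)^2\pi(d\theta)=(1-4a)\Big(\int_A\rho\,dP\Big)^2. \tag{A.6}$$

For $\rho\perp L_1$ the right side vanishes. Applying this to a countable dense subset of $L_1^\perp$ proves (a).

The inequality in (b) follows from (A.6) and $a>0$. When $\mathbf 1\notin L$, take for $\rho$ a multiple of the projection of $\mathbf 1$ on $L^\perp$.

For (c), suppose that $B=A\cap\{\sigma=0\}$ has positive probability. Then $\rho=\mathbf 1_B/P(B)$ is orthogonal to $L$, and every function in $L_1$ is a.e. constant on $B$. By (a), $|s|=1$ $\pi$-a.e., which contradicts (b). ∎

By the central limit theorem in Hilbert space, $G_n$ converges in law in $H$ to
$$G(x)=\sum_l\langle k_x,f_l\rangle\xi_l .$$
Here $(f_l)$ is an orthonormal basis of $L^2(P)$ and the $\xi_l$ are independent standard normal variables. The support of $G$ is $L$ (see Bogachev 1998). By Lemma A.3(c) and Fubini's theorem, for each $c$ we have $P(A\cap\{G=c\})=0$ a.s.

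Let $\bar L$ be the closure of $L$ under convergence in $P$-measure on $A$. It is a vector space. Define
$$Z_{n,i}=\sqrt n\,(\beta-I_n(X_i)),\qquad T_n(c)=\frac1n\sum_{i\le n}\mathbf 1\{X_i\in A,\ Z_{n,i}\le c\}\tilde X_i .$$

**Lemma A.4.** *Suppose that $E\|X\|\mathbf 1_A(X)<\infty$. Then $T_n(c)$ converges in law to $\Gamma(\mathbf 1\{G\le c\})$. The support $\Sigma(c)$ of the limit contains $\Gamma(\mathbf 1\{g\le c\})$ for every $g\in\bar L$ with $P(A\cap\{g=c\})=0$.*

*Proof.* Let $\phi:\mathbb R\to[0,1]$ be Lipschitz and let $B\subset A$ be measurable. The variables
$$\zeta_i=\mathbf 1_B(X_i)\phi(Z_{n,i})-\int_B\phi(G_n)\,dP$$
are exchangeable and bounded by one. Use primes for quantities computed after replacing $X_1$ and $X_2$ by independent copies. Then $|G_n-G_n'|\le2/\sqrt n$ everywhere. For $i=1,2$ and $X_i\in A$, Lemma A.1 gives
$$|Z_{n,i}-G_n'(X_i)|\le2/\sqrt n+\sqrt n\,R_n'(X_i).$$
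By (F), $E\eta_X(\epsilon)\le2\epsilon$, so the right side tends to zero in mean.

Thus, for $i=1,2$, $\zeta_i$ differs by $o(1)$ in mean from $\mathbf 1_B(X_i)\phi(G_n'(X_i))-\int_B\phi(G_n')\,dP$. Given the modified sample, these two variables are independent and centred. Hence $E\zeta_1\zeta_2\to0$, and $n^{-1}\sum\zeta_i\to0$ in probability.

Let $y(x)$ be either $\tilde x$ or $\|\tilde x\|$. Approximating $y$ in mean by simple functions, and using the continuity of $g\mapsto\int_A\phi(g)y\,dP$ on $H$, we get
$$\frac1n\sum_{i\le n}\mathbf 1_A(X_i)\phi(Z_{n,i})y(X_i)\ \xrightarrow{d}\ \int_A\phi(G)\,y\,dP .$$

Now take $\phi$ equal to 1 on $(-\infty,c]$ and to 0 on $[c+\delta,\infty)$. It differs from $\mathbf 1_{(-\infty,c]}$ by at most a Lipschitz function $\chi_\delta\le1$ supported in $[c-\delta,c+2\delta]$. Since $\int_A\chi_\delta(G)\|\tilde x\|\,dP\to0$ a.s. as $\delta\to0$, the first claim follows from Theorem 3.2 of Billingsley (1999).

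For the second claim, the map $g'\mapsto\Gamma(\mathbf 1\{g'\le c\})$ is continuous at $g$ for convergence in measure. Every neighbourhood of $g$ in that topology contains a ball of $H$ centred in $L$. The element $G$ falls in such a ball with positive probability. ∎

For the estimate $\hat\mu_n$ we have $T_n=T_n(0)$. Thus under (M) and (F), with $P(A)>0$, (A.4) gives, for either depth,
$$\hat\mu_n\ \xrightarrow{d}\ \Phi\big(\Gamma(\mathbf 1\{G\le0\})\big). \tag{A.7}$$

Call $v\in\mathcal X$ *attainable* if $\liminf_nP(\|\hat\mu_n-v\|<\epsilon)>0$ for every $\epsilon>0$, and similarly for $\hat\mu_{n,\alpha}$. By (A.7), every point of $\Phi(\Sigma(0))$ is attainable.

The estimates are symmetric in the observations. By the Hewitt–Savage zero–one law, an attainable point is therefore a.s. a limit point. Two distinct attainable points exclude convergence in probability to a constant.

**Proof of Theorem 3.2.**

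By Theorem 3.1 we may assume that $P(A)>0$. We prove that
$$\Sigma(0)=\Lambda. \tag{A.8}$$
Only the inclusion $\Lambda\subset\Sigma(0)$ requires an argument.

*Step 1: some functions in $\bar L$.* By Lemma A.3(a), for almost every $t$ the function $F_t$ is continuous and $L_1$ contains $x\mapsto\mathbf 1\{u_x(t)>r\}$ for almost every $r$. For such $t$, the closed space $L_1$ contains every bounded Borel function of $u_x(t)$. Fix one such $t_0$ and put $U(x)=u_x(t_0)$, which is uniform under $P$.

We claim that $\mathbf 1\in\bar L$. If $\mathbf 1\notin L$, take $\rho$ from Lemma A.3(b). For each $j$, one of the intervals $J=((i-1)/j,\,i/j]$ has $b_J=\int_A\rho\,\mathbf 1\{U\in J\}\,dP\ne0$, since these numbers add up to one. The function $1-\mathbf 1\{U\in J\}/b_J$ belongs to $L$, and it equals 1 outside a set of probability at most $1/j$. This proves the claim. Hence $L_1\subset\bar L$, and $\bar L$ contains all Borel functions of $U$.

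For almost every $t$ we have $X(t)=F_t^{-1}(u_X(t))$ a.s., so the truncations of $x\mapsto x(t)$ belong to $L_1$. By Fubini's theorem, their integrals against any $f\in L^\infty[0,1]$ are orthogonal to $L_1^\perp$, and so lie in $L_1$. Removing the truncation, we see that $\bar L$ contains every affine function
$$g(x)=c+\int_0^1f(t)x(t)\,dt,\qquad f\in L^\infty[0,1]. \tag{A.9}$$

Since $\bar L$ contains the constants and $\Sigma(0)$ is closed, we have $\Gamma(\mathbf 1\{g\le0\})\in\Sigma(0)$ for *every* $g\in\bar L$. To see this, apply Lemma A.4 to $g-\delta$, and let $\delta\downarrow0$ through values that are not atoms of $g$.

*Step 2: logistic weights.* Let $g$ be as in (A.9) and put $w=1/(1+e^{-g})$. Let $V_j$ be the fractional part of $jU$. The function $\log(V_j/(1-V_j))-g$ belongs to $\bar L$, so $\Gamma(\mathbf 1\{V_j\le w\})\in\Sigma(0)$.

For a measurable set $B$ and a constant $q\in[0,1]$, averaging of periodic functions gives
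$$P(B\cap\{V_j\le q\})=\int_0^1P(B\mid U=u)\,\mathbf 1\{\{ju\}\le q\}\,du\ \to\ qP(B).$$
Approximating $w$ uniformly from above and below by simple functions shows that $\mathbf 1\{V_j\le w\}\to w$ weakly in $H$. By Lemma A.2, $\Gamma(w)\in\Sigma(0)$.

*Step 3: logistic weights give a dense subset of $\Lambda$.* This is the usual argument for the mean value map of an exponential family (Barndorff-Nielsen 1978).

The functionals $(v,m)\mapsto cm+\int fv$, with $f\in L^\infty$, separate points. They therefore induce the norm topology on the compact set $\Lambda$. Fix finitely many of them, and let $Y(x)\in\mathbb R^J$ be the vector of their values at $\tilde x$. Given any weight $w$, define
$$\psi(b)=\int_A\big[\log(1+e^{b\cdot Y})-w\,b\cdot Y\big]\,dP,\qquad b\in\mathbb R^J .$$
Then $\psi\ge0$ and $\psi(0)\le\log2$. A minimizer $b_\epsilon$ of $\psi(b)+\epsilon|b|^2$ thus satisfies $\epsilon|b_\epsilon|^2\le\log2$, and
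$$\int_A\frac{Y}{1+e^{-b_\epsilon\cdot Y}}\,dP-\int_AwY\,dP=\nabla\psi(b_\epsilon)=-2\epsilon b_\epsilon\to0\qquad(\epsilon\to0).$$
The function $b_\epsilon\cdot Y$ has the form (A.9). This proves density, and hence (A.8).

*Conclusion.* Every point of $C=\Phi(\Lambda)$ is attainable. Almost surely, the closed set of limit points contains a fixed countable dense subset of $C$. By Theorem 3.1 it equals $C$.

It remains to check that $C$ is not a single point. Otherwise, comparing the weights $\mathbf 1_B$ and $0$ gives $\int_B(x-\mu)\,dP=0$ for all measurable $B\subset A$. Then $X=\mu$ a.s. on $A$, contrary to (F). So statement 2 fails when $P(A)>0$, and the equivalence follows. ∎

For $D_1$ we write $S(t)=S(t,1/2)$ and $A_t^\pm=\{x\in A:S_x(t,1/2)=\pm1\}$. If $F_t$ is continuous and $q_t$ is a median of $F_t$, then
$$x(t)>q_t\ \text{ on }A_t^+,\qquad x(t)<q_t\ \text{ on }A_t^-. \tag{A.10}$$

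We also need an observation on null sets.

**(N)** *Let $y\in\mathcal X$. Suppose that $\int_Ah\,(x-y)\,dP=0$ for every $h$ in some family of measurable functions bounded by one. Then, for $t$ outside a single null set, $\int_Ah\,(x(t)-y(t))\,dP=0$ for every $h$ in the family.*

For a countable subfamily that is dense in measure, this is Fubini's theorem. It extends to the whole family by dominated convergence, because $\int_A|x(t)|\,dP<\infty$ for almost every $t$.

**Proof of Theorem 3.3.**

We may assume that $P(A)>0$. Since $\Phi(\Gamma(\mathbf 1))=\mu$, (A.7) shows that $\hat\mu_n\to\mu$ in probability if and only if
$$\int_{A\cap\{G>0\}}(x-\mu)\,dP=0\quad a.s. \tag{A.11}$$
Given the $\xi_l$, the value $G(x)$ is a measurable function of $k_x$. So (3.1) implies (A.11).

Conversely, assume (A.11). By Lemma A.4,
$$\int_{A\cap\{g>0\}}(x-\mu)\,dP=0\quad\text{whenever }g\in L\text{ and }P(A\cap\{g=0\})=0. \tag{A.12}$$

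Let $\mathcal T$ be the set of $t$ for which both $A_t^+$ and $A_t^-$ have positive probability. Suppose that $\lambda(\mathcal T)>0$. We claim that, on a subset of $\mathcal T$ of positive measure, there are numbers $|s(t)|<1$ with $S(t)-s(t)\in L$.

If $\mathbf 1\in L$, take $s=0$. Otherwise take $s$ from Lemma A.3(b). The set $\{|s|<1\}$ then has positive measure. Up to a null set it lies in $\mathcal T$, because $|s(t)|=1$ when $S(t)$ is constant on $A$. This proves the claim.

Apply (A.12) to $g=\pm(S(t)-s(t))$ and use (N). For almost every $t$ in this subset,
$$E[X(t)\mid X\in A_t^+]=\mu(t)=E[X(t)\mid X\in A_t^-].$$
This contradicts (A.10). Hence $\lambda(\mathcal T)=0$, which says that almost all curves in $A$ have the same sign pattern.

It follows that $\mathbf 1\in L$, since otherwise Lemma A.3(b) would give a function $s$ with both $|s|=1$ a.e. and $\int s^2\,d\pi<1$. So (A.12) applies to $g(x)=\langle k_x,f\rangle-c$, for every $f\in L^2(P)$ and all but countably many $c$. By right continuity in $c$, its conclusion holds for all $c$.

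Thus, for each $\ell\in\mathcal X^*$, the image of the signed measure $\ell(x-\mu)\mathbf 1_A\,dP$ under $x\mapsto k_x$ vanishes on all open half-spaces of $L^2(P)$. By the Cramér–Wold theorem it is zero. This is (3.1).

Finally, suppose that $P$ is centrally symmetric. The reflection replaces $u_x$ by $1-u_x$, so it preserves $A$ and reverses sign patterns. If $P(A)>0$, then $\lambda(\mathcal T)=1$ and (3.1) fails. If $P(A)=0$, Theorem 3.1 applies. ∎

**Proof of Theorem 3.4 and Corollary 3.1.**

Fix $M\ge1$. The events
$$E_n=\{X_n\in K,\ \|X_n\|\ge Mn,\ \beta-I(X_n)\le n^{-1/2}\}$$
are independent, and the hypothesis gives $\sum P(E_n)=\infty$. Let $E_n'=E_n\cap\{I_n(X_n)\ge\beta\}$.

Condition on a value $X_n=x$ for which $E_n$ occurs. Use primes on $G_n$ and $R_n$ for the sample in which $X_n$ is replaced by an independent copy. By Lemma A.1, $I_n(x)\ge\beta$ as soon as
$$G_n'(x)\le-3\qquad\text{and}\qquad\sqrt n\,R_n'(x)\le1 .$$
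Since $|k|\le1$ and $\inf_K\sigma>0$, the Berry–Esseen theorem bounds the probability of the first event away from zero, uniformly on $K$, for large $n$. By (A.2) and regularity, the probability of the second tends to one uniformly on $K$.

So there is $\kappa>0$ with $P(E_n')\ge\kappa P(E_n)$ for all large $n$. Also $P(E_n'\cap E_m')\le P(E_n)P(E_m)$ for $n\ne m$. The inequality of Kochen and Stone (1964) states that, when $\sum P(E'_n)=\infty$,
$$P(E_n'\text{ i.o.})\ge\limsup_N\frac{\big(\sum_{n\le N}P(E_n')\big)^2}{\sum_{n,m\le N}P(E_n'\cap E_m')} .$$
Here the right side is at least $\kappa^2$.

The upper limit in the theorem is thus at least $M$ with positive probability. By the Hewitt–Savage law this has probability one, and $M$ is arbitrary. For nonnegative curves and a monotone norm, $\|\hat\mu_n\|\ge\|X_i\|/n$ for each retained $X_i$, which gives the last assertion.

In the corollary, the minimum is bounded outside the given regular set. If its expectation is infinite, Theorem 3.4 applies and $\hat\mu_n$ is a.s. unbounded. If it is finite, Theorem 3.2 applies. ∎

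**Proof of Theorem 3.5.**

Now let $w_{n,i}$ be the weights that define $\hat\mu_{n,\alpha}$, and put $m_\alpha=1-\alpha-m_0$. Then $C_\alpha$ is the image under $\Phi$ of the points of $\Lambda$ with last coordinate $m_\alpha$.

(a) Fix $\delta>0$ and take $n$ so large that $\sup|I_n-I|<\delta/2$.

If some curve with $I<\beta-\delta$ has positive weight, then all curves with $I\ge\beta$ have weight one. In that case the total weight of the curves with $I<\beta$ is $o(n)$, because $P(I(X)\ge\beta)\ge1-\alpha$. In the opposite case, that total weight is at most the number of curves with $\beta-\delta\le I<\beta$.

The same reasoning bounds the weight lost by the curves with $I>\beta$. Letting $\delta\to0$ gives (A.3).

Next choose $\delta$ with $P(I(X)>\gamma+\delta)>1-\alpha$. For large $n$, no curve with $I<\gamma$ has positive weight. Otherwise all curves with $I>\gamma+\delta$ would have weight one, and there are too many of them.

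Hence (A.1) yields (A.4), and the last coordinate of $T_n$ tends to $m_\alpha$ a.s. Lemma A.2 gives the convergence. If $\alpha$ does not split the plateau, then $m_\alpha\in\{0,P(A)\}$. The weight on $A$ is then determined a.e., so $C_\alpha$ is a single point.

For (b) and (c) we may assume that $\alpha$ splits the plateau. We first show that
$$(v,m_\alpha)\in\Sigma(c)\text{ for some }c\quad\Longrightarrow\quad\Phi(v,m_\alpha)\text{ is attainable for }\hat\mu_{n,\alpha}. \tag{A.13}$$
Both $w_{n,i}$ and $\mathbf 1\{Z_{n,i}\le c\}$ are obtained by thresholding $I_n(X_i)$, so their difference has the same sign for all $i$. Therefore
$$\frac1n\sum_{i\le n}\big|w_{n,i}-\mathbf 1\{Z_{n,i}\le c\}\big|\,\mathbf 1_A(X_i)$$
equals the distance between the last coordinates of $T_n$ and $T_n(c)$.

On the event $\|T_n(c)-(v,m_\alpha)\|<\delta$, this distance is at most $\delta+o(1)$. By (A.1), $T_n$ is then as close to $(v,m_\alpha)$ as we wish, for small $\delta$ and large $n$. By Lemma A.4, the probability of this event has a positive lower limit. This proves (A.13).

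(b) The proof of (A.8) did not use $m_0>0$. By (A.8) and (A.13), every point of $C_\alpha$ is attainable, so the set of limit points is a.s. $C_\alpha$.

Suppose that $C_\alpha$ is a single point. Perturbing the constant weight $m_\alpha/P(A)\in(0,1)$ gives $\int_Ah\,x\,dP=0$ for every bounded $h$ with $\int_Ah\,dP=0$. Then $X$ is constant on $A$, contrary to (F).

(c) The law of $k_X$ on $A$ has no atoms. Indeed, on an atom every function in $L_1$ is constant, and by Lemma A.3(a) so is the sign pattern. Hence $G(x)-G(x')$ is a nondegenerate normal variable for almost every pair $(x,x')\in A^2$. By Fubini's theorem, some realization $g_0\in L$ of $G$ has an atomless law on $A$.

The set $\mathcal T$ from the proof of Theorem 3.3 has positive measure. Take $t\in\mathcal T$ with $F_t$ continuous and $S(t)\in L_1$, and let $R>0$. The functions $g_0\pm RS(t)\in L_1$ have atomless laws, so they have sublevel sets $B_\pm\subset A$ of probability $m_\alpha$. By Lemma A.4 and (A.13), both points $\Phi(\Gamma(\mathbf 1_{B_\pm}))$ are attainable.

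As $R\to\infty$,
$$P(B_-\cap A_t^+)\to\min\{m_\alpha,P(A_t^+)\},\qquad P(B_+\cap A_t^+)\to\max\{0,m_\alpha-P(A_t^-)\}.$$
The first limit is strictly larger. Fix $R=R(t)$ so large that $P(B_-\cap A_t^+)>P(B_+\cap A_t^+)$, and put $h_t=\mathbf 1_{B_-}-\mathbf 1_{B_+}$.

Within each of $A_t^+$ and $A_t^-$, the sets $B_+$ and $B_-$ are sublevel sets of $g_0$, so they are nested. Thus $h_t\ge0$ on $A_t^+$ and $h_t\le0$ on $A_t^-$. Also $h_t$ has integral zero and is not a.e. zero. By (A.10), for almost every $t\in\mathcal T$,
$$\int_Ah_t\,x(t)\,dP=\int_Ah_t\,(x(t)-q_t)\,dP>0 .$$
If $\hat\mu_{n,\alpha}$ converged in probability to a constant, the two attainable points would coincide. We would then have $\int_Ah_t\,x\,dP=0$ for all these $t$, and (N) would contradict the last display. ∎
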